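# Dirichlet Process Law of Binary Boltzmann Machine Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boltzmann machine trained on $K$ data points at temperature $T$ is random, and so is the distribution of the data it generates. We determine its macroscopic law for pairwise machines with binary spins and a Gaussian prior of strength $\gamma$, when the number of spins diverges at fixed $K/T$ and $T/\gamma$. For every data set, the joint distribution of finitely many macroscopic projections of the generated configurations, up to a global sign, is asymptotically a Dirichlet process. Its mean is the posterior predictive. Its concentration is $K/T$, which is minus the number of replicas. The proof uses neither a replica ansatz nor a perturbation of the model. For nearly finite-dimensional data, we prove that the mean converges and depends continuously on the hyperparameters. Wherever the marginal likelihood of such data is frozen, the surplus replicas form an atom at zero projection.

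---

*Introduction.* A Boltzmann machine (BM) [1] gives a configuration $\sigma\in\{\pm1\}^N$ the probability $\mu_J(\sigma)=e^{\sum_{i<j}J_{ij}\sigma_i\sigma_j}/Z(J)$. Training it at temperature $T$ on data $\mathcal D=(\xi^1,\dots,\xi^K)$ produces the ensemble

$$
P_T(J|\mathcal D)\propto\Big[e^{-\frac{N\gamma}{2}\sum_{i<j}J_{ij}^2}\prod_{k=1}^K\mu_J(\xi^k)\Big]^{1/T}. \tag{1}
$$

Tulinski, Fernandez-de-Cossio-Diaz, Cocco and Monasson observed that the normalization of (1) is a spin-glass moment $\overline{Z^n}$ with $n=-K/T$ replicas [2]. For spherical spins they derived a phase diagram, including a frozen phase in which $\ln\overline{Z^n}$ is affine in $n$ [2,3]. They asked what can be done for binary spins, where random matrix theory no longer applies.

Here we ask what one binary machine drawn from (1) generates. When the data have several modes, the answer depends on the relative weights of several macroscopic states. These weights are set by free-energy differences of order one. They are not resolved by results on exponential rates, whether for $n<0$ [4,5], $n=0$ [6] or $n>0$ [5,7].

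We show that the weights obey one law in all phases: the Dirichlet process of Bayesian nonparametrics [8], with concentration $-n$. The negative replica number is the initial mass of a Pólya urn [9].

The closest earlier results are of two kinds. Diaconis and Ylvisaker showed that conjugate priors make the predictive mean of the sufficient statistics linear in the observations [10]. The Ghirlanda–Guerra identities [11] have a similar form. They also concern the statistics that appear in the energy [12], and general test functions are usually reached by adding interactions of all orders [13]. For a pairwise machine, these arguments control quadratic observables only. That is not enough to fix the law. Indeed, the spherical machine is predicted to generate a smooth density on a ring (Ref. [2], SM Sec. G), whereas a Dirichlet process is atomic. Our main step is to reach all even functions of the projections by using the saturation of binary spins.

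We first state the Dirichlet law and then study its mean. Next we treat freezing, several explicit data sets, and hidden units. All proofs are in the Supplemental Material (SM).

*Model and main result.* Set

$$
s=K/T=-n,\qquad \beta^2=T/\gamma,\qquad \Sigma=\frac1K\sum_k\xi^k\xi^{k\top}.
$$

Completing the square in (1) gives $\mu_J=e^{H}/Z$, with

$$
H(\sigma)=\frac{\beta}{\sqrt N}\sum_{i<j}W_{ij}\sigma_i\sigma_j+V(\sigma),\qquad V(\sigma)=\frac{s\beta^2}{2N}\,\sigma^\top\Sigma\,\sigma . \tag{2}
$$

The law of $W$ is $Q\propto Z^{-s}\,\mathbb P$, where $\mathbb P$ is the standard Gaussian law. We write an overline for averages under $\mathbb P$ and $\mathbb E$ for averages under $Q$. Brackets $\langle\cdot\rangle$ average over independent samples $\sigma^1,\sigma^2,\dots$ of one machine.

We observe the samples through $d$ probes $u_1,\dots,u_d\in[-1,1]^N$, which may depend on the data:

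$$
m_a(\sigma)=u_a\cdot\sigma/N,\qquad m^l=m(\sigma^l).
$$

Since $\mu_J(\sigma)=\mu_J(-\sigma)$, we identify $m$ with $-m$ and call the resulting compact space $\mathcal X$. Functions on $\mathcal X$ are even functions on $[-1,1]^d$. Let $G_J$ be the law of $m\in\mathcal X$ under $\mu_J$. Its mean $\nu_N=\mathbb E\,G_J$ is the posterior predictive law of $m$.

For a finite measure $\omega$, the Dirichlet process $\mathrm{DP}(\omega)$ is the law of a random probability measure. It gives the cells $\mathcal X_j$ of any finite partition Dirichlet-distributed masses, with parameters $\omega(\mathcal X_j)$ [8].

**Theorem 1.** *Fix $d$, and let $s$ and $\beta$ stay in a compact subset of $(0,\infty)$. The following hold as $N\to\infty$, uniformly in $K$, the binary data and the probes.*

*(i) For each $k\ge1$ and each continuous $\psi$ on $\mathcal X$, uniformly over functions $f(\sigma^1,\dots,\sigma^k)$ with $|f|\le1$,*

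$$
(s+k)\,\mathbb E\langle f\,\psi(m^{k+1})\rangle=s\,\nu_N(\psi)\,\mathbb E\langle f\rangle+\sum_{l=1}^k\mathbb E\langle f\,\psi(m^l)\rangle+o(1). \tag{3}
$$

*(ii) The distance between the law of $G_J$ and $\mathrm{DP}(s\nu_N)$ tends to zero, in any metric for weak convergence.*

The theorem covers fixed $K,T,\gamma$. It also covers arbitrarily large $K$ with $T$ and $\gamma$ proportional to $K$. The optimal temperature found in [2] for one-dimensional data is also of order $K$.

Equation (3) is an urn rule. After $k$ samples, the next one repeats the macroscopic state of each earlier sample with probability $1/(s+k)$. With the remaining probability $s/(s+k)$, its state is drawn afresh from the posterior predictive. For $K=T=1$, a uniformly random datum acts as one more replica of the Sherrington–Kirkpatrick (SK) model, and (3) takes the Ghirlanda–Guerra form.

The mechanism is as follows. A small fraction of the spins have couplings that are strongly aligned with a given probe, and they behave as threshold gates. Three layers of such gates compute $\operatorname{sgn}(m-t\operatorname{sgn}m)$. A very small shift of the couplings that leave the last layer then multiplies $\mu_J$ by a prescribed even function of $m$. The log-density of the prior is almost linear along this shift, and its slope concentrates because $Q$ is log-concave. Integration by parts gives (3).

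*Nearly finite-dimensional data.* We now identify the mean. Assume that the empirical distribution of the $N$ points $(u_{1i},\dots,u_{di})$ converges. We call the data *nearly finite-dimensional* if, for a fixed matrix $\Gamma$,

$$
\Big\|\Sigma-\sum_{a,a'}\Gamma_{aa'}u_au_{a'}^\top\Big\|_{\rm op}=o(N). \tag{4}
$$

For fixed $K$ this holds with $u_a=\xi^a$ and $\Gamma=I/K$. Under (4), $V=N\varphi(m)+o(N)$ with $\varphi(m)=\frac12s\beta^2\,m^\top\Gamma m$.

It is useful to vary $\varphi$ and $s$ separately. Let $Z_\varphi$ be the partition function of (2) with $V=N\varphi(m)$.

**Theorem 2.** *Fix $\beta,s>0$, and assume that the empirical distribution of the probes converges. For every even Lipschitz $\varphi$, the limit*

$$
\Phi(\varphi,s)=\lim_{N\to\infty}\frac1N\ln\overline{Z_\varphi^{-s}}
$$

*exists. The mean $\nu_N$ of the corresponding ensemble converges to a measure $\nu_{\varphi,s}$, determined by*

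$$
s\,\nu_{\varphi,s}(\psi)=-\frac{d}{dt}\Phi(\varphi+t\psi,s)\Big|_{t=0} \tag{5}
$$

*for all even Lipschitz $\psi$. In particular, this derivative exists. The measure is weakly continuous in $(\beta,s,\varphi)$, where $\varphi$ varies in the uniform norm with bounded Lipschitz constant. For data satisfying (4), $G_J$ converges in law to $\mathrm{DP}(s\nu_{\varphi,s})$, with the quadratic $\varphi$ above.*

Thus no ensemble average of a continuous function of $m$ can jump as $T$ or $\gamma$ varies.

*One-dimensional case and freezing.* Let $Z_0$ be the zero-field SK partition function, and let $\mathcal P(\beta)=\lim\frac1N\overline{\ln Z_0}$. Lowering $\frac1N\ln Z_\varphi$ below $\mathcal P(\beta)+\varphi(0)$ is superexponentially unlikely. As in [2], freezing means that the ensemble sits at this edge. The next result says what a frozen machine generates.

**Theorem 3.** *In the setting of Theorem 2, for $s>s_0>0$,*

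$$
\Phi(\varphi,s)\le\Phi(\varphi,s_0)-(s-s_0)\big(\mathcal P(\beta)+\varphi(0)\big). \tag{6}
$$

*If equality holds, then*

$$
s\,\nu_{\varphi,s}=s_0\,\nu_{\varphi,s_0}+(s-s_0)\,\delta_0 . \tag{7}
$$

*Equality holds for all $s>s_0=1$ when $d=1$, $u_1=(1,\dots,1)$ and $\varphi(m)=\beta^2m^2/2$. In that case $\nu_{\varphi,1}=\zeta_\beta$, the limiting law of the absolute overlap of two SK replicas.*

The surplus replicas therefore become outputs that are orthogonal to every probe.

For an example, let the data be independent noisy copies of the prototype $(1,\dots,1)$, with independent bits of mean $\sqrt\lambda\in(0,1)$. Let $K\to\infty$ at any rate, with $T=\lambda K$ and $\gamma=T/\beta^2$. Then, in probability over the data, the law of $G_J$ for the overlap with the prototype converges to

$$
\mathrm{DP}\big(\zeta_\beta+(\lambda^{-1}-1)\,\delta_0\big). \tag{8}
$$

For $\beta>1$ it is known that $\int q^2\,d\zeta_\beta>0$ [14], so $\alpha=\zeta_\beta((0,1])$ is positive. In the limit, the weight that a machine gives to outputs correlated with the prototype has law $\mathrm{Beta}(\alpha,\lambda^{-1}-\alpha)$. On average, at least a fraction $1-\lambda$ of the outputs are orthogonal to the prototype, although the training examples have overlap close to $\sqrt\lambda$ with it.

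*Multidimensional case.* For any data, the generated correlations $\widehat\Sigma=\mathbb E\langle\sigma\sigma^\top\rangle$ obey

$$
\frac1N\|\widehat\Sigma-\Sigma\|_F\le\Delta,\qquad \Delta^2=\frac{4(1+\beta)}{s\beta^2}. \tag{9}
$$

Combined with Theorems 1 and 2, this bound has two consequences (SM Sec. G).

(i) *Random patterns.* Fix $K$ and $T$, and take independent uniform patterns as both data and probes. Let $N\to\infty$ and then $\gamma\to0$. The machine reproduces the $K$ patterns, up to sign and a vanishing fraction of errors, with $\mathrm{Dirichlet}(1/T,\dots,1/T)$ weights. At $T=1$ this is Rubin's Bayesian bootstrap [15].

(ii) *Bumps on a ring.* Take the $K=N$ translates of a binary bump covering half of a ring. Let $m=\frac1N\sum_je^{2\pi\mathrm ij/N}\sigma_j$, and fix $s,\beta$ with $\Delta\le1/2$. Every limit point $\nu$ of $\nu_N$ is rotation invariant and has $\nu(m\neq0)>0$. The ensemble thus covers the ring uniformly. In the same limit, the part of $G_J$ on $m\ne0$ sits on countably many atoms at independent uniform angles. Their relative weights follow stick-breaking with $\mathrm{Beta}(1,s\,\nu(m\neq0))$ proportions [16].

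*One machine versus the ensemble.* Suppose $\nu_N\to\nu$. Split $\mathcal X$ into $R$ cells with masses $\nu_j>0$, and let $G\sim\mathrm{DP}(s\nu)$. For test data whose cells are distributed as $\nu$, one machine has the excess cross entropy

$$
\mathrm E\sum_j\nu_j\ln\frac{\nu_j}{G(\mathcal X_j)}=\sum_j\nu_j\,\varrho(s\nu_j)-\varrho(s)\ \ge\ \frac{(R-2)\,T}{2K}.
$$

Here $\varrho(x)$ is $\ln x$ minus the digamma function, and $\frac1{2x}\le\varrho(x)\le\frac1x$. On the ring, the advantage of the ensemble grows without bound as the resolution is refined.

*Hidden units.* The proof also covers restricted BMs. Take binary visible and hidden layers, each containing a fixed positive fraction of the $N$ spins. Put the same prior on the couplings between the layers, use the visible marginal of $\mu_J$ in (1), and probe the visible layer.

**Corollary 4.** *Fix $K$ and $\gamma$, and let $1/T$ be a fixed positive integer. For the restricted BM, every limit law of $G_J$ is a mixture of Dirichlet processes of total mass $K/T$.*

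*Perspectives.* At fixed $K/T$ and $T/\gamma$, the fluctuations of $G_J$ from one binary machine to another are determined by the posterior predictive and the single number $K/T$. Several questions remain. Equation (5) characterizes the mean but does not give it in closed form. We establish freezing on one line of parameters, and (7) is conditional elsewhere. The proof gives no useful convergence rate and does not cover $K/T\to\infty$. It would also be interesting to treat Potts variables, and restricted BMs at all temperatures.

---

# Supplemental Material

## Notations

We work in a setting that covers all the cases above. The sum in (2) runs over the edges of a graph on $N$ sites. The graph is either complete, with all sites visible, or complete bipartite, with a visible and a hidden side. The projection $m_a$ is the average of $u_{ai}\sigma_i$ over the visible sites.

Fix $b\ge1$. We assume that $\beta,s\in[1/b,b]$ and that each side of a bipartite graph has at least $N/b$ sites. We allow any deterministic $V$ that changes by at most $2b$ when one spin is flipped. The function $V$ in (2) qualifies if $s\beta^2\le b$.

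| Notation | Meaning |
|---|---|
| $\mu$ | Boltzmann distribution $e^H/Z$ |
| $\Vert W\Vert$ | Operator norm of the symmetric matrix $W$, set to zero off the graph |
| $r$ | $1+\Vert W\Vert/\sqrt N$ |
| $N'$ | Block size $\lfloor N/(5b)\rfloor$ |
| $C$ | A constant independent of $N,\beta,s,V$ and the probes |

Constants may depend on $b$, $d$, the test functions and the accuracy parameters already chosen.

## A. Log-concavity of the ensemble

Since $\ln Z$ is convex in $W$, the law $Q$ has density $e^{-|W|^2/2-U(W)}$ with $U$ convex. We use two standard properties of such laws. The first is the Poincaré inequality [17],

$$
\operatorname{Var}F\le\mathbb E|\nabla F|^2. \tag{A1}
$$

The second is the transport inequality [18]: any law $Q'$ can be coupled with $Q$ so that

$$
\mathrm E|W-W'|^2\le2\,\mathrm{KL}(Q'\Vert Q). \tag{A2}
$$

Adding a constant to $V$ changes neither $Q$ nor $\mu$. If $V$ is centered under the uniform measure, then $|V|\le2bN$. Jensen's inequality then gives $Z\ge2^N$ and $\overline{Z^{-s}}\ge\overline Z^{\,-s}\ge2^{-sN}e^{-CN}$. Hence

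$$
Q\le e^{CN}\,\mathbb P,\qquad \mathbb E\,r^p\le C_p\quad\text{for all }p. \tag{A3}
$$

The second bound follows from the first, because $\mathbb P(\Vert W\Vert>t\sqrt N)\le e^{-ct^2N}$ for large $t$.

Call a locally Lipschitz function $\Lambda(W)$ *tame* if $|\nabla\Lambda|\le Cr^C/\sqrt N$. By (A1) and (A3), a tame function has variance $O(1/N)$.

## B. Threshold gates inside the machine

Call a locally Lipschitz vector $x(W)\in\mathbb R^N$ *regular* if $\Vert x\Vert_\infty\le C$, $|x|^2\ge N'$, and its derivative has operator norm at most $Cr^C$.

**Lemma B.** *Let $B$ be a set of $N'$ sites. Let $x$ be regular and supported on sites outside $B$ that are adjacent to all of $B$. Assume that $x$ does not depend on couplings incident to $B$.*

*For every $\delta>0$ there is a regular vector $w\ge0$, supported on $B$ and with $\sum_iw_i=N'$, such that $y=x\cdot\sigma/N'$ and $\tau=w\cdot\sigma/N'$ satisfy*

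$$
\mathbb E\,\mu\big(|y|\ge\delta,\ |\tau-\operatorname{sgn}y|>\delta\big)\le\delta
$$

*for large $N$. The vector $w$ is a function of $x$ and of the couplings between $B$ and the support of $x$. This function does not depend on $\beta,s,V$.*

*Proof.* Let $L\ge1$ and $\eta\in(0,1)$. Let $\theta$ be the tent function of height one on $[L,L+2]$. For $i\in B$ set

$$
g_i=\frac{(Wx)_i}{|x|},\qquad S=\frac1{N'}\sum_{i\in B}\theta(g_i),\qquad w_i=\frac{\theta(g_i)+\eta}{S+\eta}.
$$

We have $|dg|\le\sqrt2\,|dW|+\Vert W\Vert\,|dx|/|x|$, $|dS|\le|dg|/\sqrt{N'}$ and $|dw|\le3\eta^{-2}|dg|$. Also $w_i\le2/\eta$, and $|w|^2\ge N'$ by Cauchy–Schwarz. So $S$ is tame and $w$ is regular.

*Large values of $g_i$ occur.* Fix $i\in B$ and condition on the couplings not incident to $i$. This fixes $x$. Write $H=H_-+\sigma_ih$, where $H_-$ and $h$ do not involve $\sigma_i$, and let $\langle\cdot\rangle_-$ be the Gibbs average for $H_-$. Projecting row $i$ of $W$ on $x$ gives

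$$
h=\beta g_i\hat y+\beta z+v,\qquad \hat y=\frac{x\cdot\sigma}{|x|\sqrt N}\in[-1,1],\qquad|v|\le b .
$$

Under $\mathbb P$, the variable $g_i$ is standard Gaussian. The process $z(\sigma)$ is independent of $g_i$, centered Gaussian, and of variance at most one. Since $|x|\le C\sqrt N$, the bound $|y|\ge\delta$ implies $|\hat y|\ge\delta'$ for a constant $\delta'>0$.

Let $\Omega=\langle\cosh h\rangle_-\ge1$. Under $Q$, the conditional law of row $i$ has density $\Omega^{-s}/\overline{\Omega^{-s}}$ with respect to the Gaussian law, and the denominator is at most one. For $g_i\in[L,L+2]$, Jensen's inequality for the Gaussian average over $z$ gives

$$
\mathrm E_z\,\Omega^{-s}\ge(\mathrm E_z\Omega)^{-s}\ge e^{-C_0L}, \tag{B1}
$$

where $C_0$ depends only on $b$. Therefore $\mathbb E\,\theta(g_i)\ge c_L>0$, uniformly in $i$ and $N$.

*These spins follow their input.* Let $e_i=\mu(\sigma_iy\le-\delta)$, and suppose $g_i\in[L,L+2]$. If $|y|\ge\delta$ and $|z|\le\delta'L/2$, then $h\operatorname{sgn}y\ge\beta\delta'L/2-b$. In that case, given the other spins, $\sigma_i$ has the wrong sign with probability at most $e^{2b-\beta\delta'L}$.

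The law of the other spins has density $\cosh h/\Omega\le\cosh h$ relative to $\langle\cdot\rangle_-$. Thus

$$
e_i\le e^{2b-\beta\delta'L}+\big\langle\mathbf 1\{|z|>\delta'L/2\}\cosh h\big\rangle_- .
$$

By Cauchy–Schwarz, the $\mathrm E_z$ average of the last term is at most $e^{C_0L-\delta'^2L^2/16}$, after increasing $C_0$. By (B1), the conditional law of $z$ given $g_i$ under $Q$ has density at most $e^{C_0L}$. Hence

$$
\mathbb E[\theta(g_i)e_i]\le\epsilon_L\,\mathbb E\,\theta(g_i),\qquad \epsilon_L=e^{2b-\delta'L/b}+e^{2C_0L-\delta'^2L^2/16}.
$$

Note that $\epsilon_L\to0$ as $L\to\infty$.

*Averaging over the block.* We have

$$
\big\langle|\tau-\operatorname{sgn}y|\,\mathbf 1\{|y|\ge\delta\}\big\rangle=\frac2{N'}\sum_iw_ie_i\le2 .
$$

Split according to whether $S\ge\mathbb ES/2$, and use $\mathbb ES\ge c_L$ and Chebyshev's inequality. The expectation of the last display is at most

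$$
4\epsilon_L+4\eta/c_L+8\operatorname{Var}(S)/c_L^2 .
$$

Choose $L$ large, then $\eta$ small, then $N$ large, so that this is at most $\delta^2$. Markov's inequality concludes the proof. ∎

## C. The urn rule

**Proposition C.** *Let $\psi$ be even and continuous with $\psi(0)=0$, and let $\epsilon>0$. There is a tame function $\Lambda$, not depending on $\beta,s,V$, such that for large $N$, all $k\ge0$ and all $|f|\le1$,*

$$
\Big|\,\mathbb E\Big\langle f\Big[(s+k)\psi(m^{k+1})-\sum_{l\le k}\psi(m^l)\Big]\Big\rangle-\frac1\beta\,\mathbb E\big[\langle f\rangle\Lambda\big]\Big|\le(s+2k)\,\epsilon . \tag{C1}
$$

*Proof.* The claim is stable under linear combinations and uniform approximation of $\psi$. By Stone–Weierstrass, it suffices to treat $\psi(m)=\cos(p\cdot m)-1$. Passing to the single probe $u=\sum_ap_au_a/|p|_1$, we may assume $d=1$.

Then $\psi(m)=|m|\,q(|m|)$ with $q$ smooth on $[0,1]$ and $q(0)=0$. Extend $q$ smoothly to $[0,2]$ with $q(2)=0$. This gives

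$$
\psi(m)=\frac12\int_0^2q'(t)\,|m|\operatorname{sgn}(|m|-t)\,dt . \tag{C2}
$$

*The circuit.* Independently of the machine and its samples, choose disjoint uniformly random sets $A,A',B_1,B_2,B_3$ of size $N'$. In the bipartite case, take $A,A',B_2$ visible and $B_1,B_3$ hidden. Also choose independent signs $\tilde u_j$ of mean $u_j$.

Let $m_A=\frac1{N'}\sum_{j\in A}\tilde u_j\sigma_j$, and define $m_{A'}$ likewise. For each fixed $\sigma$, both differ from $m(\sigma)$ by at most $2/N'$ in mean square over these choices.

Fix $\delta\in(0,1/2)$ and $t\in[0,2]$. Apply Lemma B three times, and call the resulting vectors $w^1,w^2,w^3$.

| Block | Input vector $x$ | Input $y$ | Output |
|---|---|---|---|
| $B_1$ | $\tilde u\mathbf 1_A$ | $m_A$ | $\tau_1$ |
| $B_2$ | $w^1$ | $\tau_1$ | $\tau_2$ |
| $B_3$ | $\tilde u\mathbf 1_A-t\,w^2$ | $m_A-t\tau_2$ | $\tau_3$ |

Each input vector is regular, uniformly in $t$. It depends only on couplings among $A$ and the earlier blocks, so the lemma applies. Set $\chi_t=\tau_3\,m_{A'}\in[-1,1]$.

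For large $N$, outside an event of probability $4\delta$, no gate fails and both $m_A$ and $m_{A'}$ are within $\delta$ of $m$. Consider two cases on this good event.

- Suppose $|m|\ge2\delta$ and $\big||m|-t\big|\ge4\delta$. Then $\tau_1$ and $\tau_2$ are within $\delta$ of $\operatorname{sgn}m$, so the third input is within $3\delta$ of $m-t\operatorname{sgn}m$. Hence $\chi_t$ is within $2\delta$ of $|m|\operatorname{sgn}(|m|-t)$.
- Suppose $|m|<2\delta$. Then these two quantities differ by at most $5\delta$.

For each $m$, the remaining values of $t$ have measure at most $8\delta$. Therefore, on average over the auxiliary choices,

$$
\int_0^2\mathbb E\big\langle\big|\chi_t-|m|\operatorname{sgn}(|m|-t)\big|\big\rangle\,dt\le50\,\delta . \tag{C3}
$$

*Integration by parts.* For $i\in B_3$ and $j\in A'$, set

$$
X_{ij}=\frac{\sqrt N}{N'^2}\,w^3_i\tilde u_j,\qquad \Lambda_t=-\sum_{i\in B_3,\,j\in A'}X_{ij}W_{ij}.
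$$

Since $w^3$ is regular,

$$
|\nabla\Lambda_t|\le CN^{-3/2}\big(N+r^C\Vert W\Vert\sqrt N\big),
$$

so $\Lambda_t$ is tame.

The coefficients $X_{ij}$ do not depend on the couplings between $B_3$ and $A'$. With $\partial_X=\sum X_{ij}\,\partial/\partial W_{ij}$, integration by parts under $Q$ therefore gives

$$
\mathbb E\,\partial_X\langle f\rangle=\mathbb E\big[\langle f\rangle\,(-\Lambda_t+s\,\partial_X\ln Z)\big].
$$

Now $\partial_XH=\beta\chi_t$. Hence $\partial_X\ln Z=\beta\langle\chi_t\rangle$ and

$$
\partial_X\langle f\rangle=\beta\Big\langle f\Big[\sum_{l\le k}\chi_t(\sigma^l)-k\chi_t(\sigma^{k+1})\Big]\Big\rangle .
$$

We obtain the exact identity

$$
\mathbb E\Big\langle f\Big[(s+k)\chi_t(\sigma^{k+1})-\sum_{l\le k}\chi_t(\sigma^l)\Big]\Big\rangle=\frac1\beta\,\mathbb E\big[\langle f\rangle\Lambda_t\big].
$$

Integrate it against $q'(t)/2$ and average over the auxiliary choices. The corresponding average $\Lambda$ of the $\Lambda_t$ is tame. By (C2) and (C3), it satisfies (C1) when $25\,\delta\Vert q'\Vert_\infty\le\epsilon$. ∎

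*Proof of Theorem 1.* Constant functions satisfy (3) exactly, so assume $\psi(0)=0$. Replacing $\Lambda$ by $\mathbb E\Lambda$ in (C1) costs $O(N^{-1/2})$. The case $k=0$, $f=1$ gives

$$
|s\,\nu_N(\psi)-\beta^{-1}\mathbb E\Lambda|\le s\epsilon . \tag{C4}
$$

As $\epsilon$ is arbitrary, (3) follows.

For (ii), take any sequence of ensembles. By compactness, pass to a subsequence along which $s$, $\nu_N$ and the law of $G_J$ converge. Apply (3) with $f=\prod_{l\le k}\psi_l(m^l)$. By induction on $k$, the limiting joint laws of $m^1,m^2,\dots$ are those of the Pólya urn with initial measure $\lim s\nu_N$.

By the Blackwell–MacQueen theorem [9], this urn has the law of independent samples from a Dirichlet process with that parameter. The joint laws give all moments $\mathbb E\prod_lG(\psi_l)$, and so determine the law of $G$. These moments are continuous in the initial measure, so $\mathrm{DP}(s\nu_N)$ has the same limit. ∎

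*Proof of Corollary 4.* Write each likelihood as a sum over hidden configurations, and expand its integer power $1/T$. The ensemble becomes a mixture, indexed by $s=K/T$ completed configurations $\eta^1,\dots,\eta^s$.

Completing the square puts each component in our setting, with

$$
V(\sigma)=\frac{\beta^2}N\sum_l\sum_{\text{edges }ij}\eta^l_i\eta^l_j\sigma_i\sigma_j .
$$

One flip changes $V$ by at most $2s\beta^2$. The proof of Theorem 1 applies uniformly to all components. Compactness of the set of mixing measures gives the claim. ∎

## D. Stability of the posterior predictive

**Lemma D.** *For each continuous even $\psi$ and each $\epsilon'>0$, there is $\eta>0$ with the following property. If two ensembles with the same graph and probes satisfy*

$$
|\beta-\beta'|+|s-s'|+\Vert V-V'\Vert_\infty/N\le\eta,
$$

*then $|\nu_N(\psi)-\nu_N'(\psi)|\le\epsilon'$ for large $N$, uniformly over such pairs.*

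*Proof.* Assume $\psi(0)=0$, and center $V$ and $V'$. The function $F=s\ln Z-s'\ln Z'$ satisfies $|F|\le C\eta Nr$. By (A3),

$$
\mathrm{KL}(Q'\Vert Q)+\mathrm{KL}(Q\Vert Q')=\mathbb E'F-\mathbb EF\le C\eta N .
$$

So (A2) gives a coupling with $\mathrm E|W-W'|^2\le C\eta N$.

Take $\Lambda$ from Proposition C. It is the same function for both ensembles. The function $r$ is convex, so on the segment from $W$ to $W'$ it is bounded by its values at the endpoints. Tameness, Cauchy–Schwarz and (A3) give $|\mathbb E\Lambda-\mathbb E'\Lambda|\le C_\epsilon\sqrt\eta$. By (C4),

$$
|\beta s\,\nu_N(\psi)-\beta's'\nu'_N(\psi)|\le2b^2\epsilon+C_\epsilon\sqrt\eta .
$$

Choose $\epsilon$ first and then $\eta$. ∎

## E. Large-$N$ limit of the marginal likelihood

We prove Theorem 2. Put $\Phi_N=\frac1N\ln\overline{Z_\varphi^{-s}}$. We adapt the Guerra–Toninelli comparison [19] by first distributing the mass $s$ among the values of $m$.

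Add to the Gaussian part $H_0$ of $H$ an independent, $\sigma$-independent Gaussian of variance $\beta^2/2$. This changes $\Phi_N$ by $O(1/N)$. The covariance of $H_0$ becomes $\beta^2(\sigma\cdot\sigma')^2/(2N)$.

*Distributing the replicas.* Partition $[-1,1]^d$ into finitely many convex cells $c$ of diameter at most $\epsilon$, and pick $m_c\in c$. At size $M$, let $\mathcal S_c=\{\sigma:m(\sigma)\in c\}$. For nonempty $\mathcal S_c$ define

$$
F_c=M\varphi(m_c)+\ln\sum_{\sigma\in\mathcal S_c}e^{H_0(\sigma)} .
$$

Let $\omega$ minimize $\overline{e^{-\omega\cdot F}}$ over $\omega_c\ge0$ with $\sum_c\omega_c=s$. Let $\mathbb E^*$ denote the Gaussian average tilted by $e^{-\omega\cdot F}$. First-order optimality gives

$$
\omega\cdot\mathbb E^*F=s\max_c\mathbb E^*F_c .
$$

Each $F_c$ is convex and $C\sqrt M$-Lipschitz in the Gaussian variables. So (A1) applies to the tilted law and gives

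$$
\mathbb E^*\big[s\max_cF_c-\omega\cdot F\big]\le C_\epsilon\sqrt M .
$$

Also $\ln Z_\varphi\le\max_cF_c+C\epsilon M+C_\epsilon$, where $C$ does not depend on $\epsilon$. Jensen's inequality under $\mathbb E^*$ then yields

$$
\frac1M\ln\overline{e^{-\omega\cdot F}}\le\Phi_M+C\epsilon+C_\epsilon M^{-1/2}. \tag{E1}
$$

*Comparing sizes.* Write $N=\ell M+j$ with $0\le j<M$. Replace the probes at size $N$ by $\ell$ copies of those at size $M$, followed by $j$ zeros. Both empirical distributions approach the same limit as $N\to\infty$ and then $M\to\infty$. After an optimal permutation of the sites, the replacement changes $m$ uniformly by $o(1)$ in this limit. The same is then true of $\Phi_N$.

Define

$$
\widehat Z_c=e^{\ell M\varphi(m_c)}\sum_{\sigma\in\mathcal S_c^\ell\times\{1\}^j}e^{H_0(\sigma)} .
$$

Because the cells are convex, $Z_\varphi\ge e^{-C\epsilon N-CM}\widehat Z_c$ for every $c$. Hence

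$$
Z_\varphi^{-s}\le e^{C\epsilon N+CM}\prod_c\widehat Z_c^{-\omega_c}.
$$

As a function of the variables $H_0(\sigma)$, this product has nonnegative mixed second derivatives.

Replace $H_0$ by a sum of independent Hamiltonians of the same form, one on each block. The variances are unchanged. The covariances increase, by convexity of the square. By Gaussian interpolation, the average of the product can only increase. The last block contributes a factor at most $e^{CM}$, so

$$
\overline{Z_\varphi^{-s}}\le e^{C\epsilon N+CM}\big(\overline{e^{-\omega\cdot F}}\big)^\ell .
$$

With (E1), this gives $\limsup_N\Phi_N\le\liminf_M\Phi_M+C\epsilon$. Thus $\Phi$ exists.

*Convergence of the mean.* Let $\nu_N^t$ be the mean of the ensemble with $\varphi+t\psi$ in place of $\varphi$. Differentiating at finite $N$ gives

$$
\frac{\Phi_N(\varphi+t\psi,s)-\Phi_N(\varphi,s)}{t}=-\frac st\int_0^t\nu_N^{t'}(\psi)\,dt' .
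$$

The left side converges as $N\to\infty$. By Lemma D, the right side differs from $-s\nu_N(\psi)$ by a quantity that vanishes as $N\to\infty$ and then $t\to0$. Hence $\nu_N(\psi)$ converges and (5) holds.

Lemma D also gives the stated continuity. It shows as well that the $o(N)$ term in $V$ allowed by (4) does not affect the limit. Theorem 1(ii) completes the proof. ∎

## F. Freezing

We prove Theorem 3. The first step is to show that, for all $\epsilon,C>0$ and large $N$,

$$
\mathbb P\Big(\frac1N\ln Z_\varphi<\mathcal P(\beta)+\varphi(0)-\epsilon\Big)\le e^{-CN}. \tag{F1}
$$

We follow the convexity argument of Paouris and Valettas [20], using two published results.

- Chatterjee [21]: the variance of $\ln Z_0$ under $\mathbb P$ is $O(N/\ln N)$.
- Ehrhard [22]: if $F$ is convex and $\mathsf N$ is the normal distribution function, then $t\mapsto\mathsf N^{-1}(\mathbb P(F\le t))$ is concave.

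Let $F$ be the logarithm of the SK partition function restricted to $|m|\le\delta$. By gauge symmetry, an SK sample is uniform on the cube after averaging over $\mathbb P$. Hence $F-\ln Z_0\to0$ in probability.

By Chatterjee's bound, there are $a_N=N\mathcal P+o(N)$ and $0<b_N=o(\sqrt N)$ such that

$$
\mathbb P(F\le a_N-b_N)\le\mathsf N(-1),\qquad \mathbb P(F\le a_N+b_N)\ge\mathsf N(1).
$$

Concavity gives $\mathbb P(F\le a_N-t)\le\mathsf N(-t/b_N)$ for $t\ge b_N$. Since $\ln Z_\varphi\ge F+N(\varphi(0)-\delta\operatorname{Lip}\varphi)$, taking $t=\epsilon N/2$ and $\delta$ small proves (F1).

By (A3), the event in (F1) is also exponentially unlikely under $Q$. Moreover $\ln Z_\varphi\ge-CN$ always. Therefore

$$
-\partial_s\Phi_N=\frac1N\mathbb E\ln Z_\varphi\ge\mathcal P+\varphi(0)-o(1),
$$

uniformly for $s$ in compact subsets of $(0,\infty)$. Integrating in $s$ gives (6).

Suppose that equality holds at $\varphi$. Apply (6) to $\varphi+t\psi$. The difference between its two sides is extremal at $t=0$, and is differentiable there by Theorem 2. Its derivative vanishes, so

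$$
s\,\nu_{\varphi,s}(\psi)-s_0\,\nu_{\varphi,s_0}(\psi)=(s-s_0)\,\psi(0).
$$

This is (7).

Finally, take $u_1=\mathbf 1$ and $\varphi=\beta^2m^2/2$, which is the Nishimori line [23]. Then $Z_\varphi$ is $e^{\beta^2/2}$ times $Z_0$ evaluated at the shifted couplings $W_{ij}+\beta/\sqrt N$. A Gaussian change of variables, followed by gauge symmetry, gives

$$
e^{s\beta^2/2}\,\overline{Z_\varphi^{-s}}=\frac{\overline{e^{H_0(\mathbf 1)}Z_0^{-s}}}{\overline{e^{H_0(\mathbf 1)}}}=\frac{\overline{Z_0^{1-s}}}{\overline{Z_0}} .
$$

Jensen's inequality gives $\Phi(\varphi,s)\ge\Phi(\varphi,1)-(s-1)\mathcal P$. So (6) is an equality with $s_0=1$.

At $s=1$, the same change of variables gives $\nu_N(\psi)=\overline{\langle\psi(\sigma^1\cdot\sigma^2/N)\rangle_{\rm SK}}$. The limit $\zeta_\beta$ therefore exists by Theorem 2 and equals $\nu_{\varphi,1}$. ∎

## G. Explicit data sets

*Noisy prototype.* The mean of $N^{-2}\Vert\Sigma-\lambda\mathbf 1\mathbf 1^\top\Vert_F^2$ over the data is at most $1/K+1/N$. So (4) holds in probability, with $\Gamma=\lambda$. Since $s=1/\lambda$, we have $\varphi=\beta^2m^2/2$. Theorems 2 and 3 give (8).

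*Proof of (9).* Let $P_0$ be the tempered prior, under which the $J_{ij}$ are independent $\mathcal N(0,\beta^2/N)$ variables. The logarithmic gradient of (1) has mean zero, so

$$
\mathbb EJ_{ij}=\frac{s\beta^2}N\big(\Sigma_{ij}-\widehat\Sigma_{ij}\big).
$$

Let $Y$ be the $P_0$-average of $\prod_k\mu_J(\xi^k)^{1/T}$. Since $\mu_J\le1$, we have $\mathrm{KL}(P_T\Vert P_0)\le-\ln Y$. Jensen's inequality and the standard bound on a Gaussian maximum give

$$
-\ln Y\le s\,\mathrm E_{P_0}\ln Z(J)\le sN(1+\beta).
$$

On the other hand, (A2) for the Gaussian law gives

$$
\mathrm{KL}(P_T\Vert P_0)\ge\frac N{2\beta^2}\sum_{i<j}(\mathbb EJ_{ij})^2=\frac{s^2\beta^2}{4N}\Vert\Sigma-\widehat\Sigma\Vert_F^2 .
$$

Comparing the two bounds proves (9).

*Random patterns.* The empirical distribution of the probes converges to the uniform law on $\{\pm1\}^K$. By (9), the limit $\nu$ satisfies $|\nu(m_a^2)-1/K|\le\Delta$ for each $a$.

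The support of $\nu$ lies in the compact set of vectors $2^{-K}\sum_xx\,g(x)$, where $x\in\{\pm1\}^K$ and $|g|\le1$. Bessel's inequality gives $|m|\le1$ on this set. Equality forces $g(x)=m\cdot x$ to take only the values $\pm1$, which happens only when $m$ is a signed coordinate vector $\pm\mathbf e_a$.

As $\gamma\to0$ we have $\Delta\to0$, so $\nu(|m|^2)\to1$. It follows that $\nu\to\frac1K\sum_a\delta_{\pm\mathbf e_a}$. Each atom of $s\nu$ has limiting mass $s/K=1/T$, as claimed.

*Ring.* Take the cosine and sine waves as probes. Translation invariance of the data makes every limit point $\nu$ rotation invariant, so $\nu$ has no atom away from zero.

Each datum has $|m|\to2/\pi$, and $\Vert u_1u_1^\top+u_2u_2^\top\Vert_F=N/\sqrt2$. By (9),

$$
\nu(|m|^2)\ge\frac4{\pi^2}-\frac\Delta{\sqrt2}>0\qquad\text{for }\Delta\le\tfrac12 .
$$

The normalized restriction of $\mathrm{DP}(s\nu)$ to $m\neq0$ is a Dirichlet process whose parameter is the restriction of $s\nu$. Its stick-breaking representation [16] is the description given in the main text. ∎
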